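\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{algorithm,algorithmic}
\usepackage[numbers]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\crest}{\textsf{CREST}}
\newcommand{\va}{\bm{a}}
\newcommand{\vg}{\bm{g}}
\newcommand{\vr}{\bm{r}}
\newcommand{\vu}{\bm{u}}
\newcommand{\vv}{\bm{v}}
\newcommand{\vx}{\bm{x}}
\newcommand{\vy}{\bm{y}}
\newcommand{\vz}{\bm{z}}
\newcommand{\mW}{\bm{W}}
\newcommand{\vone}{\bm{1}}

\title{CREST: Pipelined Aggregation for Compressed Decentralized Optimization over Adversarially Changing Networks}
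\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that $n$ clients train a $d$-dimensional model over links that carry $b\ll d$ bits per round. On a fixed network, gradients can be streamed along a spanning tree, so the network delay and the transmission time $d/b$ add. If the network changes in every round, no tree survives, and known methods pay the product $\min\{\chi,n\}\cdot d/b$ per iteration, where $\chi$ is the inverse spectral gap. This paper shows that the product is avoidable for high-dimensional models. We propose \crest, a deterministic protocol that sums the clients' quantized vectors exactly in $\widetilde O(\min\{\chi,n\}+d/b)$ rounds, even if an adversary that sees everything chooses a new connected graph in each round. The bound is optimal up to logarithmic factors, and holds once $b$ exceeds a threshold that is polynomial in $n$ and logarithmic in $d$. It yields $\widetilde O((\min\{\chi,n\}+d/b)/\epsilon^2)$ rounds for smooth nonconvex problems and $\widetilde O((\min\{\chi,n\}+d/b)\sqrt\kappa\log(1/\epsilon))$ rounds for strongly convex ones, under arbitrary data heterogeneity. Up to logarithmic factors, messages can therefore be compressed by a factor of $\chi$ while keeping the optimal rates of uncompressed methods.
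\end{abstract}

\noindent\textbf{Keywords:} decentralized optimization, time-varying networks, communication compression, network coding.

\section{Introduction}

In many decentralized learning systems, such as vehicle fleets and peer-to-peer networks, a link lasts for less time than it takes to transmit one model. The $n$ clients still wish to solve
\begin{equation}\label{eq:prob}
\min_{\vx\in\R^d}\Big\{f(\vx):=\frac1n\sum_{i=1}^n f_i(\vx)\Big\},
\end{equation}
where only client $i$ has access to $f_i$. We model such a system by a graph that may change completely in every round, and whose links carry $b$ bits per round.

Each of the two restrictions is understood in isolation. If the bandwidth is unlimited and the graphs have spectral gap $1/\chi$, an iteration of a first-order method costs about $\chi$ rounds, which is optimal \citep{kovalev,lilin,huangyuan}. If the bandwidth is limited and the graph is fixed, the clients can stream partial sums along a spanning tree. An iteration then costs about $\mathrm{diameter}+d/b$ rounds, because the $d/b$ blocks of a vector travel through the tree at the same time.

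Neither solution works well under both restrictions. Gossip needs no stable links, but each block occupies the whole network for $\chi$ rounds, for a total of $\chi d/b$. Network coding does pipeline data through a changing graph \citep{haeupler,haeuplerkarger}, but it delivers all $n$ vectors instead of their sum, which takes $nd/b$ rounds. This leaves the following question.
\begin{quote}
\emph{Can gradients be aggregated at nearly the full bandwidth of a link when no link is guaranteed to last for two rounds?}
\end{quote}

\subsection{Our contributions}

We answer this question affirmatively for high-dimensional models, with a method called \crest\ (Coded REduction with STale topology). Table~\ref{tab:main} compares it with earlier approaches.
\begin{enumerate}
\item \crest\ computes the sum of $n$ vectors in $\F_q^d$ at every client in
\[
O\Big(\Big(\min\{\chi,n\}+\frac{d\log q}{b}\Big)\log^2n\Big)
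\]
rounds (Theorem~\ref{thm:sum}). It is deterministic and correct for every admissible sequence of graphs. On $\lambda$-edge-connected graphs, a variant takes $O((n+d\log q/(\lambda b))\log^2n)$ rounds.
\item The first bound, stated in terms of vertex expansion, is optimal among all deterministic protocols up to $O(\log^2n)$. So is the bandwidth term of the second (Proposition~\ref{prop:lower}). An adversarially changing network thus has nearly the same aggregation throughput as a fixed, known network of the same edge connectivity.
\item With quantized gradient differences, \crest\ finds an $\epsilon$-stationary point of a smooth function using $O(1/\epsilon^2)$ sums. It minimizes a strongly convex function of condition number $\kappa$ using $O(\sqrt\kappa\log(1/\epsilon))$ sums (Theorems~\ref{thm:nonconvex} and~\ref{thm:sc}). Only the average $f$ has to be smooth or convex.
\end{enumerate}

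To our knowledge, these are the first guarantees for arbitrarily changing networks in which the network parameter does not multiply the compression ratio $d/b$.

Two limitations should be stated at the outset. First, messages must be long enough to describe the recent topology, namely $b\ge b_0$ with $b_0=\widetilde O(n^2\min\{\chi,n\})$. Our results therefore concern models that are large relative to the network. Second, our lower bounds are for summation. For optimization, we match the known uncompressed lower bounds when $d/b\le\chi$, and we do not claim optimality beyond that range.

\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|c|c|c|}
\hline
\bf Approach & \bf Rounds per iteration & \bf Network\\ \hline
Streaming on a spanning tree & $\mathrm{diameter}+d/b$ & fixed\\ \hline
Optimal gossip methods \citep{kovalev,lilin,huangyuan}, run block by block & $\chi\cdot d/b$ & changing\\ \hline
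Coded broadcast of all gradients \citep{haeupler,haeuplerkarger} & $n\cdot d/b$ & changing\\ \hline
\crest & $\min\{\chi,n\}+d/b$ & changing\\ \hline
\end{tabular}
\caption{Rounds needed for one iteration of (accelerated) gradient descent when $b_0\le b\le d$, omitting logarithmic factors. The gossip methods were analyzed with real-valued messages, and we charge them one machine word per coordinate.}
\label{tab:main}
\end{table}

\subsection{Related works}

\paragraph{Optimization over time-varying networks}
Linear convergence on changing graphs was established by Nedi\'c et al.\ \citep{nos}. Kovalev et al.\ \citep{kovalev} proved a lower bound of $\Omega(\chi\sqrt\kappa\log(1/\epsilon))$ rounds for span-based methods, which is attained by their \textsf{ADOM+} and by accelerated gradient tracking \citep{lilin}. Huang and Yuan \citep{huangyuan} proved the nonconvex counterpart, $\Omega(\chi/\epsilon^2)$ for zero-respecting methods. These works exchange full vectors.

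\paragraph{Communication compression}
Compressed gossip on a fixed graph is well developed, from \textsf{CHOCO} \citep{choco} and \textsf{BEER} \citep{beer} to recent Chebyshev-accelerated schemes \citep{yang}. Such methods typically keep running copies of the neighbors' variables, which requires the neighbors to stay the same. Quantized or sparsified gossip can be run on changing graphs \citep{noot,chen}, but each coordinate still has to mix through the network. Our optimization layer uses known ideas. Compressing the difference from a running gradient surrogate, and absorbing the error in the descent inequality, follows \textsf{EF21} \citep{ef21} and \textsf{BEER} \citep{beer}. Discarding high-order digits appears in \citep{moniqua,ghadiri}, and acceleration with geometrically decaying errors in \citep{schmidt}.

\paragraph{Network coding and dynamic networks}
The adversarial model is that of Kuhn et al.\ \citep{klo}, except that we let a client send different messages to different neighbors. Their pipelining requires a spanning subgraph that is stable for many rounds. Haeupler and Karger \citep{haeupler,haeuplerkarger} removed this requirement for \emph{dissemination} by using random linear codes, and Dutta et al.\ \citep{dutta} studied dissemination through flows in the time-expanded graph. Codes for computing \emph{sums} are known when the network is given in advance \citep{appuswamy,raidey}.

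We borrow several tools: the passage from flows to ranks \citep{koetter,ho}, the fact that a random set of vertices detects all small cuts of a fixed graph \citep{kleinberg}, and Newman's sampling of seeds \citep{newman}. That outdated knowledge of a channel can raise its throughput was shown, for multi-antenna channels, by Maddah-Ali and Tse \citep{mat}. The new ingredients are a halving step in which the receivers decode only jointly, and a bound on cuts that move over time.

\paragraph{Notation}
We write $[n]=\{1,\dots,n\}$ and assume $n\ge2$. The field with a prime number $q$ of elements is $\F_q$, and $\norm{\cdot}$ is the Euclidean or spectral norm. For $U\subseteq[n]$, let $\nu(U)=\min\{|U|,n-|U|\}$. In a given graph, $\partial U$ is the set of vertices outside $U$ with a neighbor in $U$. The notation $O(\cdot)$ hides absolute constants, and $\widetilde O(\cdot)$ also hides powers of $\log n$, $\log d$ and $\log\kappa$.

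\section{Problem Setup}

\subsection{Time-varying networks}

Round $t$ takes place on a simple undirected graph $G_t$ with vertex set $[n]$. The graphs of different rounds need not be related.

\begin{assumption}[Network]\label{ass:net}
There are integers $1\le H\le n$ and $\lambda\ge1$, with $\lambda=1$ or $H=n$, such that every $G_t$ is $\lambda$-edge-connected and satisfies
\begin{equation}\label{eq:exp}
|\partial U|\ge \nu(U)/H\qquad\text{for all }U\subseteq[n].
\end{equation}
\end{assumption}

Every sequence of connected graphs satisfies this with $(H,\lambda)=(n,1)$. The usual assumption in optimization is that each $G_t$ supports a mixing matrix $\mW$ with $W_{ij}=0$ for distinct non-adjacent $i,j$ and
\begin{equation}\label{eq:mix}
\mW\vone=\vone,\qquad \vone^\top\mW=\vone^\top,\qquad \norm{\mW-\tfrac1n\vone\vone^\top}\le1-1/\chi .
\end{equation}
Under \eqref{eq:mix} we may take $\lambda=1$ and $H=\min\{\lceil4\chi\rceil,n\}$, by Lemma~\ref{lem:spectral}.

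\subsection{Bandwidth-limited protocols}

\begin{definition}[$b$-bit protocol]
Each client knows its own index and the parameters of the problem. In round $t$ it learns the indices of its neighbors in $G_t$, sends a string of $b$ bits to each of them, and then receives their strings. It is told nothing else about the present or future graphs.
\end{definition}

A deterministic protocol must be correct on every sequence satisfying Assumption~\ref{ass:net}. It is then also correct when the graphs are chosen adaptively, with full knowledge of the data and of the clients' states. Local computations use exact arithmetic.

\subsection{Assumptions on functions}

The functions $f_i$ are differentiable and otherwise arbitrary. In particular, we assume no bound on their gradients or on their dissimilarity.

\begin{assumption}[Smoothness]\label{ass:smooth}
The gradient of $f$ is $L$-Lipschitz. The clients know $L$, a point $\vx^0$, and a number $\Delta>0$ such that $f(\vx^0)-f^*\le\Delta$, where $f^*=\inf f$.
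\end{assumption}

\begin{assumption}[Strong convexity]\label{ass:sc}
The function $f$ is $\mu$-strongly convex for a known $\mu>0$. We set $\kappa=L/\mu$.
\end{assumption}

\section{Proposed Algorithm}\label{sec:alg}

The core of \crest\ is a randomized routine, Algorithm~\ref{alg:copy}, that sums short vectors using one field element per link and round. The full protocol runs many copies of this routine side by side. Its parameters are
\begin{equation}\label{eq:par}
\Lambda=\lceil64\ln n\rceil,\quad J=\lceil\log_2n\rceil,\quad m=\lambda H,\quad T=3\Lambda H,\quad \tau=2T(J+1),\quad M=n^2\tau .
\end{equation}
One copy sums vectors of length $m$ in $\tau=O(H\log^2n)$ rounds. We fix a prime $q$, and define the minimum message length $b_0$, by
\begin{equation}\label{eq:qb}
q\ge q_0:=32mM=n^{O(1)},\qquad b_0:=M\lceil\log_2q\rceil=O(n^2H\log^2n\,\log q).
\end{equation}

A copy is specified by a \emph{seed} known to all clients. A random seed consists of the following independent choices.
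\begin{itemize}
\item Sets $A_\ell=\{1\}\cup A'_\ell$ for $\ell=0,\dots,J$, where $A'_\ell$ contains each client independently with probability $2^{-\ell}$. Note that $A_0=[n]$.
\item A uniformly random vector $\bm\xi_{\ell,t,i,j}\in\F_q^{m+nT}$ for each phase $\ell\in[J+1]$, round $t\in[T]$, and ordered pair $(i,j)$ of clients.
\end{itemize}
After phase $\ell\le J$, each client $i\in A_\ell$ holds a \emph{share} $\va_i\in\F_q^m$, and these shares add up to the desired sum. During a phase, client $i$ keeps a \emph{record} $\vr_i\in\F_q^{m+nT}$. It has $m$ slots for the client's share, and one slot $(t,j)$ for each round $t$ and possible sender $j$.

\begin{algorithm}[t]
\caption{One copy of \crest}\label{alg:copy}
\begin{algorithmic}[1]
\STATE \textbf{Input:} a seed, and a share $\va_i\in\F_q^m$ at each client $i$.
\FOR{$\ell=1,\dots,J+1$}
\STATE All clients set their records to zero. Each $i\in A_{\ell-1}$ writes $\va_i$ in its first $m$ slots.
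\FOR{$t=1,\dots,T$}
\STATE Each $i$ sends $\bm\xi_{\ell,t,i,j}^\top\vr_i$ to each neighbor $j$, which stores it in slot $(t,i)$ at the end of the round.\label{line:code}
\ENDFOR
\STATE For $T$ further rounds, flood the edge sets of the $T$ graphs used in Line~\ref{line:code}.\label{line:flood}
\STATE If $\ell\le J$, each $j\in A_\ell$ computes $\bm B_j$ in \eqref{eq:decode} and sets $\va_j\leftarrow\bm B_j\vr_j$.\label{line:decode}
\ENDFOR
\STATE Each client recovers $(\va_i)_{i\in A_J}$ from its own record and outputs $\sum_{i\in A_J}\va_i$.
\end{algorithmic}
\end{algorithm}

\paragraph{Mix without routing}
In Line~\ref{line:code}, all clients forward random combinations of what they have stored. They do not try to add matching coordinates, or to move data toward $A_\ell$. In Line~\ref{line:flood}, each client keeps a table of $T\binom n2\le b_0$ bits, marks the edges it saw, and repeatedly takes the bitwise OR with its neighbors' tables. By Lemma~\ref{lem:fast}, all clients end up knowing all $T$ graphs.

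\paragraph{Decode in hindsight}
Given these graphs and the seed, everyone can compute the linear map from the old shares $(\va_i)_{i\in A_{\ell-1}}$ to the records $(\vr_j)_{j\in A_\ell}$. If this map is injective, it has a left inverse. Composing the left inverse with summation gives matrices $\bm B_j$, independent of the data, such that
\begin{equation}\label{eq:decode}
\sum_{j\in A_\ell}\bm B_j\vr_j=\sum_{i\in A_{\ell-1}}\va_i .
\end{equation}
All clients find the same $\bm B_j$ by a fixed rule of Gaussian elimination. A single receiver may be unable to recover any coordinate of any share. It can nevertheless compute its own term of \eqref{eq:decode}, and this term again has length $m$. The number of shares is thereby roughly halved.

We say that the seed \emph{succeeds} if this map is injective in phases $1,\dots,J$, and if in phase $J+1$ the map from $(\va_i)_{i\in A_J}$ to $\vr_j$ is injective for every $j$. In that case all outputs equal the sum of the inputs. Success depends only on the seed and the graphs, so all clients know whether it occurred. A copy that has failed continues with zero shares.

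\paragraph{Remove the randomness}
We fix a table of $M$ seeds, at least half of which succeed on every admissible sequence of graphs. The existence of such a table is part of Theorem~\ref{thm:sum}. A \emph{bundle} runs the corresponding $M$ copies in parallel.

Each client arranges $mM/2$ coordinates of its vector in $m$ rows. It encodes each row with a Reed--Solomon code of dimension $M/2$ and length $M\le q$, and gives one of the resulting $M$ columns to each copy. By linearity, every successful copy returns a column of the encoding of the sum. Any $M/2$ columns determine that sum.

\crest\ runs $\lfloor b/b_0\rfloor$ bundles at a time, with one common execution of Line~\ref{line:flood}, until all $d$ coordinates have been summed.

\paragraph{Track the gradient with compressed differences}
For optimization, all clients hold the same iterates. Client $i$ keeps a surrogate $\vg_i$ of its gradient, and everyone keeps the average $\vg=\frac1n\sum_i\vg_i$. These vectors are initially zero. Given a point $\vx$ and a tolerance $\delta>0$, the procedure $\mathsf{Track}(\vx,\delta)$ sets $\theta=2\delta/\sqrt d$ and computes
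\begin{equation}\label{eq:track}
\vz_i=\mathrm{round}\Big(\frac{\nabla f_i(\vx)-\vg_i}{\theta}\Big)\in\mathbb Z^d,\qquad \vg_i\leftarrow\vg_i+\theta\vz_i,\qquad \vg\leftarrow\vg+\frac\theta n\vz .
\end{equation}
Here $\vz$ is the sum $\sum_i\vz_i \bmod q$, obtained from \crest\ and represented in $(-q/2,q/2)^d$. The procedure returns $\vg$. An individual $\vz_i$ may be arbitrarily large, since only the sum has to lie in this range.

\section{Convergence Guarantees}

We state the guarantee for summation in Section~\ref{sec:sum} and its consequences for optimization in Sections~\ref{sec:ncvx} and~\ref{sec:sc}. Section~\ref{sec:sketch} outlines the main argument, and Appendix~\ref{app} contains the proofs.

\subsection{Exact summation}\label{sec:sum}

\begin{theorem}[Summation over changing networks]\label{thm:sum}
Let $q\ge q_0$ be prime and let $b\ge b_0$. There is a table of $M$ seeds with the following property. For every sequence of graphs satisfying Assumption~\ref{ass:net} and all inputs $\vz_1,\dots,\vz_n\in\F_q^d$, \crest\ delivers $\sum_i\vz_i$ to every client within
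\[
\tau\left\lceil\frac{4d\lceil\log_2q\rceil}{mb}\right\rceil=O\left(\Big(H+\frac{d\log q}{\lambda b}\Big)\log^2n\right)
\]
rounds. A table of independent random seeds has this property with probability at least $1-2^{-M/2}$.
\end{theorem}

The table is chosen once, can be public, and serves all later sums. Given the table, the local computations take polynomial time. The next result shows that neither term can be removed, even on a fixed and known graph.

\begin{proposition}[Lower bounds]\label{prop:lower}
Consider deterministic $b$-bit protocols that deliver the sum to every client.
\begin{enumerate}
\item[(i)] On any fixed graph with a cut of $\lambda$ edges, at least $d\log_2q/(\lambda b)$ rounds are needed.
\item[(ii)] For every $2\le H\le n$, there is a fixed graph satisfying \eqref{eq:exp} on which at least $\max\{H/4,\,d\log_2q/b\}$ rounds are needed.
\end{enumerate}
\end{proposition}

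\paragraph{Intermittent connectivity}
Suppose that only the union of the graphs in each window of $B$ rounds satisfies Assumption~\ref{ass:net}. A client can prepare its message for every possible recipient at the start of a window, and send it when that recipient first appears. A window then simulates one round, so all our upper bounds hold with an additional factor of $B$.

\subsection{Convergence in the nonconvex setting}\label{sec:ncvx}

Starting from $\delta_0=\sqrt{L\Delta}$, the clients iterate
\begin{equation}\label{eq:gd}
\vg^k=\mathsf{Track}(\vx^k,\delta_k),\qquad \vx^{k+1}=\vx^k-\frac{\vg^k}{2L},\qquad \delta_{k+1}=\frac12\max\{\delta_k,\|\vg^k\|\}.
\end{equation}

\begin{theorem}[Nonconvex objectives]\label{thm:nonconvex}
Suppose Assumptions~\ref{ass:net} and~\ref{ass:smooth} hold. Let $q$ be the least prime above $\max\{q_0,4n\sqrt d\}$, and let $b\ge b_0$. Let $\widehat\vx$ be the iterate of \eqref{eq:gd} that minimizes $\|\vg^k\|+\delta_k$ over $k<K$. Then
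\[
\norm{\nabla f(\widehat\vx)}^2\le\frac{54L\Delta}{K}.
\]
Hence all clients hold the same point, with gradient norm at most $\epsilon$, after
\[
O\left(\Big(H+\frac{d\log(nd)}{\lambda b}\Big)\log^2n\cdot\Big\lceil\frac{L\Delta}{\epsilon^2}\Big\rceil\right)\quad\text{rounds.}
\]
\end{theorem}

\subsection{Accelerated linear convergence with strong convexity}\label{sec:sc}

Let $\beta=1/\sqrt\kappa$, $\varrho_k=(1-\beta/4)^k\sqrt{2\Delta}$ and $\delta_k=\sqrt\mu\,\varrho_k/4$. Starting from $\vv^0=\vx^0$, the clients run Nesterov's method \citep{nesterov}:
\begin{equation}\label{eq:agd}
\begin{aligned}
\vy^k&=\frac{\vx^k+\beta\vv^k}{1+\beta},&\qquad \vg^k&=\mathsf{Track}(\vy^k,\delta_k),\\
\vx^{k+1}&=\vy^k-\frac1L\vg^k,& \vv^{k+1}&=(1-\beta)\vv^k+\beta\vy^k-\frac\beta\mu\vg^k .
\end{aligned}
\end{equation}

\begin{theorem}[Strongly convex objectives]\label{thm:sc}
Suppose Assumptions~\ref{ass:net}, \ref{ass:smooth} and~\ref{ass:sc} hold. Let $q$ be the least prime above $\max\{q_0,42n\sqrt{\kappa d}\}$, and let $b\ge b_0$. Then \eqref{eq:agd} satisfies
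\[
f(\vx^K)-f^*\le2\Delta\exp\big(-K/(2\sqrt\kappa)\big).
\]
Hence, for $\epsilon\le\Delta$, all clients hold the same $\epsilon$-optimal point after
\[
O\left(\Big(H+\frac{d\log(nd\kappa)}{\lambda b}\Big)\log^2n\cdot\sqrt\kappa\log\frac{2\Delta}\epsilon\right)\quad\text{rounds.}
\]
\end{theorem}

In both theorems, a client evaluates one gradient per iteration. Under \eqref{eq:mix}, any $b\ge\max\{b_0,d/\chi\}$ gives $\widetilde O(\chi L\Delta/\epsilon^2)$ and $\widetilde O(\chi\sqrt\kappa\log(\Delta/\epsilon))$ rounds, respectively, for small $\epsilon$. Up to logarithmic factors, these are the rates that \citep{huangyuan,kovalev} prove optimal for their classes of methods with unlimited bandwidth.

\subsection{Proof sketch}\label{sec:sketch}

Consider a phase with senders $S=A_{\ell-1}$ and receivers $R=A_\ell$. The random code is injective with high probability if the $m|S|$ symbols could have been routed to $R$ along disjoint paths by someone who knew the graphs in advance. It does not matter which receiver gets which symbol. This is therefore a single-commodity flow problem, and it suffices to bound cuts.

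A cut of the time-expanded network is a growing chain $U_0\subseteq\dots\subseteq U_T$ of sets that avoid $R$. In round $t$ it pays for the edges from $U_{t-1}$ to the complement of $U_t$. It can avoid paying by absorbing its neighbors, which is what makes a changing graph difficult. However, it can grow at a relative rate of order $1/H$ in only $O(H\log n)$ rounds.

In any other round, suppose that the cut pays for $c$ edges, and take $\lambda=1$ for simplicity. We show that $U_{t-1}$ is then determined, up to a small exceptional set, by $O(c\log n)$ bits. A union bound over these descriptions shows that such a set cannot miss $R$ entirely while containing more than $O(c\log n)$ senders. Each such round therefore costs $\Omega(|U_0\cap S|/\log n)$. Summing over $\Theta(H\log n)$ rounds gives the required $m|U_0\cap S|$.

\section{Conclusion}

With long messages, stable links are not needed for pipelined aggregation. It is enough to learn the topology after the data have passed through it. As a result, the network delay and the transmission time add in decentralized optimization, even against an adaptive adversary. It remains open whether the same holds for messages of polylogarithmic length, for directed graphs, or when a client of large degree must send the same message to all its neighbors. We also do not know whether the factor $\log^2n$ can be removed.

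\appendix
\section{Proof of Main Theorems}\label{app}

\subsection{Technical preparation}

Besides the integral max-flow min-cut theorem, we use two classical facts.
\begin{itemize}
\item \emph{Schwartz--Zippel lemma.} A nonzero polynomial of total degree at most $D$ over $\F_q$ vanishes at a uniformly random point with probability at most $D/q$.
\item \emph{Cut counting} \citep{kargerstein}. For every integer $\alpha\ge1$, a $\lambda$-edge-connected graph on $n$ vertices has at most $n^{2\alpha}$ cuts with at most $\alpha\lambda$ edges. We need this only when $\lambda>1$.
\end{itemize}

\paragraph{From the spectral gap to expansion}

\begin{lemma}\label{lem:spectral}
If a graph supports a matrix satisfying \eqref{eq:mix}, then $|\partial U|\ge\nu(U)/(4\chi)$ for all $U\subseteq[n]$.
\end{lemma}

\begin{proof}
Let $\vu$ be the indicator vector of $U$, let $\widetilde\vu=\vu-\frac{|U|}n\vone$, and let $\gamma=\langle\vu,\vu-\mW\vu\rangle$. By \eqref{eq:mix},
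\[
\gamma=\langle\widetilde\vu,\widetilde\vu-\mW\widetilde\vu\rangle\ge\frac{\norm{\widetilde\vu}^2}{\chi}=\frac{|U|(n-|U|)}{n\chi}\ge\frac{\nu(U)}{2\chi}.
\]
Since $\norm{\mW}\le1$, we have $\norm{\mW\vu-\vu}^2\le2\gamma$. The entries of $\mW\vu-\vu$ sum to zero and vanish outside $U\cup\partial U$. Thus
\[
\gamma=\sum_{i\in\partial U}(\mW\vu-\vu)_i\le\sqrt{2\gamma|\partial U|},
\]
which gives $|\partial U|\ge\gamma/2$.
\end{proof}

\paragraph{Slow and fast steps}
A \emph{step} is a pair $(U,U')$ with $\emptyset\ne U\subseteq U'\subsetneq[n]$. It is \emph{slow} if $|U'\setminus U|\le\nu(U)/(4H)$, and \emph{fast} otherwise. Its \emph{cost} in a graph is the number of edges between $U$ and $[n]\setminus U'$.

\begin{lemma}\label{lem:fast}
A chain $\emptyset\ne U_0\subseteq\dots\subseteq U_T\subsetneq[n]$ has at most $10H\ln n\le\Lambda H/6$ fast steps $(U_{t-1},U_t)$. Consequently, under Assumption~\ref{ass:net}, a bit flooded from one client reaches all clients within $T$ rounds.
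\end{lemma}

\begin{proof}
The ratio $|U_t|/(n-|U_t|)$ is nondecreasing and lies in $[1/n,n]$. A fast step either multiplies its numerator by at least $1+\frac1{4H}$, or multiplies its denominator by at most $1-\frac1{4H}$. In both cases the logarithm of the ratio grows by at least $\ln(1+\frac1{4H})\ge\frac1{5H}$. This proves the first claim.

During flooding, the informed set absorbs its boundary in each round. By \eqref{eq:exp}, every step is fast until the set equals $[n]$. Since $T>10H\ln n$, the second claim follows.
\end{proof}

\subsection{The cost of a slow step}

Throughout this subsection, $G$ is a fixed graph satisfying Assumption~\ref{ass:net}. We first show that a slow step of small cost has a short approximate description.

\begin{lemma}\label{lem:describe}
There are families $\mathcal F_1,\mathcal F_2,\dots$ of pairs $(Y,Z)$ of subsets of $[n]$, depending only on $G$, $H$ and $\lambda$, with the following properties.
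\begin{enumerate}
\item[(i)] $|\mathcal F_w|\le n^{5w}$, and $|Z|\le|Y|$ for every $(Y,Z)\in\mathcal F_w$.
\item[(ii)] If $(U,U')$ is a slow step of cost $c$, then $w:=\lfloor c/\lambda\rfloor\ge1$, and $Y\subseteq U\subseteq Y\cup Z$ for some $(Y,Z)\in\mathcal F_w$.
\end{enumerate}
\end{lemma}

\begin{proof}
We associate a pair $(Y,Z)$ with each slow step, and let $\mathcal F_w$ collect the pairs of the steps with $\lfloor c/\lambda\rfloor=w$. Write $N=U'\setminus U$.

\paragraph{The case $H=n$}
Here $|N|\le\nu(U)/(4n)<1$, so $U'=U$ and $c$ is the size of the cut defined by $U$. Hence $c\ge\lambda$, $w\ge1$ and $c\le2w\lambda$. Take $(Y,Z)=(U,\emptyset)$. Cut counting gives $|\mathcal F_w|\le2n^{4w}\le n^{5w}$.

\paragraph{The case $\lambda=1$}
Here $w=c$. Every vertex of $\partial U$ either lies in $N$ or is the outer endpoint of an edge counted by $c$. Therefore $|N|+c\ge\nu(U)/H$. Since the step is slow, $c\ge3\nu(U)/(4H)$, and in particular
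\begin{equation}\label{eq:cN}
c\ge\max\{1,|N|\}.
\end{equation}

Let $s=H|N|$, so that $|N|\le s\le\nu(U)/4\le n/8$. We claim that $G-N$ has a connected component $Q$ with $n-|Q|\le s$. Any union $X$ of components of $G-N$ has $\partial X\subseteq N$, and so $\nu(X)\le s$ by \eqref{eq:exp}. Suppose all components had size at most $s$. Their total size is $n-|N|>s$, so adding them one at a time would produce a union with $s<|X|\le2s$. This union would have $\nu(X)>s$, a contradiction. Thus some component $Q$ has $|Q|>s$, and $\nu(Q)\le s$ forces $n-|Q|\le s$. Since $|Q|>n/2$, this component is determined by $N$.

Take $Y=U\cap Q$ and $Z=[n]\setminus Q$. Then $Y\subseteq U\subseteq Y\cup Z$. Moreover, $|Z|\le s\le|U|/4$ and $|Y|\ge3|U|/4$, so $|Z|\le|Y|$.

It remains to count the pairs. As $Q$ is disjoint from $N$, we have $Q\setminus Y\subseteq[n]\setminus U'$. Hence at most $c$ edges join $Y$ to $Q\setminus Y$. Since $G[Q]$ is connected, this set of edges determines $Y$ up to complementation within $Q$. The pair $(Y,Z)$ is therefore determined by $N$, a set of at most $c$ edges, and one bit. By \eqref{eq:cN},
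\[
|\mathcal F_c|\le2\,(n+1)^c\Big(\binom n2+1\Big)^c\le n^{5c}.\qedhere
\]
\end{proof}

We call $G$ \emph{good for $(S,R)$} if every slow step $(U,U')$ with $U\cap R=\emptyset$ has cost
\begin{equation}\label{eq:good}
c\ge\frac\lambda\Lambda\,|U\cap S| .
\end{equation}

\begin{lemma}\label{lem:good}
\begin{enumerate}
\item[(i)] If $|S|\le\Lambda$, then $G$ is good for $(S,R)$ for every $R$.
\item[(ii)] For $\ell\in[J]$ and a random seed, $G$ is good for $(A_{\ell-1},A_\ell)$ with probability at least $1-2n^{-9}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (i) holds because every slow step has $c\ge\lambda$, by Lemma~\ref{lem:describe}.

For part (ii), let $p=2^{-(\ell-1)}$. Suppose a slow step with $U\cap A_\ell=\emptyset$ violates \eqref{eq:good}. Then $1\notin U$, so $|U\cap A'_{\ell-1}|>\Lambda c/\lambda\ge\Lambda w$. The pair $(Y,Z)\in\mathcal F_w$ given by Lemma~\ref{lem:describe} thus satisfies
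\begin{equation}\label{eq:badevent}
Y\cap A'_\ell=\emptyset\qquad\text{and}\qquad|(Y\cup Z)\cap A'_{\ell-1}|>\Lambda w .
\end{equation}
For a fixed pair, these two events are independent. The first has probability $(1-p/2)^{|Y|}\le e^{-p|Y|/2}$. For the second, apply Markov's inequality to $(5/4)^{|(Y\cup Z)\cap A'_{\ell-1}|}$. As $|Y\cup Z|\le2|Y|$, its probability is at most
\[
(1+p/4)^{2|Y|}(4/5)^{\Lambda w}\le e^{p|Y|/2}(4/5)^{\Lambda w}.
\]
Hence \eqref{eq:badevent} has probability at most $(4/5)^{\Lambda w}\le n^{-14w}$, where we used $64\ln(5/4)>14$. A union bound over all pairs gives a failure probability of at most $\sum_{w\ge1}n^{5w-14w}\le2n^{-9}$.
\end{proof}

\subsection{From good rounds to injectivity}

\begin{lemma}\label{lem:rank}
Fix the graphs $G_1,\dots,G_T$ of the coding rounds of a phase, the set $S$ of clients that hold shares, and a nonempty set $R$. Suppose that $G_t$ is good for $(S,R)$ for at least $T/2$ values of $t$. Then the map $(\va_i)_{i\in S}\mapsto(\vr_j)_{j\in R}$ is injective with probability at least $1-nmT/q$ over the coefficients $\bm\xi$.
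\end{lemma}

\begin{proof}
Form a directed network with a source, a sink, and vertices $(i,t)$ for $i\in[n]$ and $0\le t\le T$. Its arcs are:
\begin{itemize}
\item an arc of capacity $m$ from the source to $(i,0)$, for each $i\in S$;
\item an arc of infinite capacity from $(i,t-1)$ to $(i,t)$, for all $i$ and $t\ge1$;
\item a unit arc from $(i,t-1)$ to $(j,t)$, for each ordered pair of neighbors in $G_t$;
\item an arc of infinite capacity from $(j,T)$ to the sink, for each $j\in R$.
\end{itemize}

\paragraph{Bounding the cuts}
Take a cut of finite capacity, and let $U_t$ be the set of clients $i$ with $(i,t)$ on the source side. The infinite arcs force $U_0\subseteq\dots\subseteq U_T$ and $U_T\cap R=\emptyset$. The capacity of the cut is
\[
m|S\setminus U_0|+\sum_{t=1}^Tc_t,
\]
where $c_t$ is the number of edges of $G_t$ between $U_{t-1}$ and $[n]\setminus U_t$.

If $U_0=\emptyset$, this is at least $m|S|$. Otherwise each $(U_{t-1},U_t)$ is a step. By Lemma~\ref{lem:fast}, at least $T/2-\Lambda H/6\ge\Lambda H$ rounds have both a good graph and a slow step. In each of them, \eqref{eq:good} gives $c_t\ge\lambda|U_0\cap S|/\Lambda$. Hence $\sum_tc_t\ge\lambda H|U_0\cap S|=m|U_0\cap S|$, and the capacity is again at least $m|S|$.

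\paragraph{Finding a nonzero minor}
By the max-flow min-cut theorem, there are $m|S|$ paths from the source to the sink that share no unit arc, with $m$ of them starting at each client in $S$. Assign one coordinate of that client's share to each such path.

Choose the coefficient vectors as follows. The first unit arc of a path forwards the assigned coordinate. Each later unit arc forwards the symbol received on the preceding unit arc of the same path. These choices are consistent because the paths share no unit arc. With them, every coordinate of every share appears in its own slot of the record of some client in $R$. (A path without unit arcs starts in $R$, and its coordinate is already in one of the first $m$ slots.)

Now regard the coefficients as variables, and consider the square matrix that maps the shares to these $m|S|$ slots. By induction on $t$, a symbol sent in round $t$ is a linear form in the shares whose coefficients are polynomials of degree at most $t$. The determinant of the matrix therefore has degree at most $m|S|T\le nmT$. It equals $\pm1$ under the choice above, so it is a nonzero polynomial. The Schwartz--Zippel lemma completes the proof.
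\end{proof}

\subsection{Proof of Theorem~\ref{thm:sum}}

\paragraph{Step 1: a random seed on a fixed sequence}
Fix an admissible sequence of $\tau$ graphs. We bound the probabilities of three events, outside of which the seed succeeds.
\begin{enumerate}
\item[(a)] In some phase $\ell\le J$, more than half of the coding rounds are not good for $(A_{\ell-1},A_\ell)$. By Lemma~\ref{lem:good}(ii) and Markov's inequality, this has probability at most $4Jn^{-9}\le4n^{-8}\le1/64$.
\item[(b)] $|A_J|>\Lambda$. This requires $|A'_J|\ge\Lambda$, while $\mathbb E|A'_J|=n2^{-J}\le1$. Its probability is at most $1/\Lambda\le1/45$.
\item[(c)] Neither (a) nor (b) occurs, but one of the required maps is not injective. Condition on the sets $A_\ell$, which are independent of the coefficients. Lemma~\ref{lem:rank} applies to $(A_{\ell-1},A_\ell)$ in each phase $\ell\le J$. By Lemma~\ref{lem:good}(i), it also applies to $(A_J,\{j\})$ for each $j$ in the last phase. Since $\tau\ge4T$, we have $q\ge128n^2mT$. The probability is thus at most $(J+n)nmT/q\le1/64$.
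\end{enumerate}
The three bounds add up to less than $1/16$.

\paragraph{Step 2: one table for all sequences}
Draw $M$ independent seeds. On a fixed sequence, the probability that at least $M/2$ of them fail is at most
\[
\binom{M}{M/2}16^{-M/2}\le2^{-M}.
\]
There are at most $2^{\tau\binom n2}\le2^{M/2}$ sequences of $\tau$ graphs. Hence, with probability at least $1-2^{-M/2}$, at least half of the seeds succeed on every admissible sequence. Success does not depend on the inputs. With such a table, every bundle therefore returns the correct sum to every client, by \eqref{eq:decode} and the erasure decoding in Section~\ref{sec:alg}.

\paragraph{Step 3: counting bits and rounds}
In a coding round, a bundle sends $M$ field elements, or $b_0$ bits, in each direction of each link. In a flooding round, all bundles share one message of $T\binom n2\le b_0$ bits. Thus $\lfloor b/b_0\rfloor\ge b/(2b_0)$ bundles fit within the bandwidth. In $\tau$ rounds they sum at least
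\[
\frac b{2b_0}\cdot\frac{mM}2=\frac{mb}{4\lceil\log_2q\rceil}
\]
coordinates. This gives the stated number of rounds. Its asymptotic form follows from $\tau=O(H\log^2n)$ and $m=\lambda H$. \qed

\subsection{Proof of Proposition~\ref{prop:lower}}

(i) Give an arbitrary input to one client, and zero to all others. The outputs on the opposite side of the cut are determined by the bits that enter that side, of which there are $\lambda b$ per round. These outputs take $q^d$ values, so a protocol with $t$ rounds must satisfy $2^{\lambda bt}\ge q^d$.

(ii) Let $r=\lceil n/H\rceil\le2n/H$. Join distinct $i,j\in\{2,\dots,n\}$ whenever $|i-j|\le r$, and join client $1$ to client $2$ only.

We first check \eqref{eq:exp}. The graph is connected, which handles all sets with $\nu(U)\le1$. If $\nu(U)\ge2$, then $U$ meets $\{2,\dots,n\}$. The subgraph on $\{2,\dots,n\}$ cannot be disconnected by deleting fewer than $r$ vertices. Hence
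\[
|\partial U|\ge\min\{r,\,n-1-|U|\}\ge\min\{n/H,\,(n-|U|)/2\}\ge\nu(U)/H .
\]

Client $1$ has a single link, so (i) applies with $\lambda=1$. Its output also depends on the input of client $n$, which is at distance at least $(n-1)/r\ge H/4$. \qed

\subsection{Proof of Theorems~\ref{thm:nonconvex} and~\ref{thm:sc}}

We repeatedly use $\norm{\nabla f(\vx)}^2\le2L(f(\vx)-f^*)$, which follows from smoothness. The next lemma gives a condition under which reduction modulo $q$ loses nothing.

\begin{lemma}\label{lem:track}
Let $\Gamma\ge1$ and $q>\Gamma n\sqrt d$. Suppose that $\vg=\frac1n\sum_i\vg_i$ and $\norm{\nabla f(\vx)-\vg}\le(\Gamma-1)\delta$ before a call to $\mathsf{Track}(\vx,\delta)$. Then, after the call, $\vg=\frac1n\sum_i\vg_i$ and $\norm{\vg-\nabla f(\vx)}\le\delta$.
\end{lemma}

\begin{proof}
Rounding gives $\norm{\vg_i+\theta\vz_i-\nabla f_i(\vx)}\le\theta\sqrt d/2=\delta$ for each $i$. So the average $\vg^+=\vg+\frac\theta n\sum_i\vz_i$ of the new surrogates is within $\delta$ of $\nabla f(\vx)$, and within $\Gamma\delta$ of $\vg$. Therefore
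\[
\Big\|\sum_i\vz_i\Big\|_\infty\le\frac{n\Gamma\delta}\theta=\frac{\Gamma n\sqrt d}2<\frac q2 .
\]
By Theorem~\ref{thm:sum}, the vector $\vz$ in \eqref{eq:track} equals $\sum_i\vz_i$ over the integers, and the call returns $\vg^+$.
\end{proof}

Each iteration uses one sum. By Bertrand's postulate, $\log q=O(\log(nd))$ in Theorem~\ref{thm:nonconvex} and $\log q=O(\log(nd\kappa))$ in Theorem~\ref{thm:sc}. The round counts thus follow from Theorem~\ref{thm:sum} once the two convergence rates are proved.

\begin{proof}[Proof of Theorem~\ref{thm:nonconvex}]
\emph{Step 1: accuracy of the gradients.}
We show by induction that Lemma~\ref{lem:track} applies to every call with $\Gamma=4$, so that $\|\vg^k-\nabla f(\vx^k)\|\le\delta_k$. At the first call, $\vg=\bm0$ and $\|\nabla f(\vx^0)\|\le\sqrt2\,\delta_0$. At later calls,
\[
\|\nabla f(\vx^{k+1})-\vg^k\|\le L\|\vx^{k+1}-\vx^k\|+\delta_k=\tfrac12\|\vg^k\|+\delta_k\le3\delta_{k+1}.
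\]

\emph{Step 2: a Lyapunov function.}
Let $\eta=1/(2L)$. Smoothness and the identity $2\langle\vu,\vv\rangle=\norm\vu^2+\norm\vv^2-\norm{\vu-\vv}^2$ give
\[
f(\vx^{k+1})\le f(\vx^k)-\frac\eta2\|\nabla f(\vx^k)\|^2-\frac\eta4\|\vg^k\|^2+\frac\eta2\delta_k^2 .
\]
Also, $\delta_{k+1}^2\le\frac14(\delta_k^2+\|\vg^k\|^2)$. Hence $\Phi_k=f(\vx^k)-f^*+\eta\delta_k^2$ satisfies
\[
\Phi_{k+1}\le\Phi_k-\frac\eta2\Big(\|\nabla f(\vx^k)\|^2+\frac12\delta_k^2\Big).
\]
As $\Phi_0\le3\Delta/2$ and $\Phi_K\ge0$, some $k<K$ has $\|\nabla f(\vx^k)\|^2+\frac12\delta_k^2\le6L\Delta/K$. For this $k$, Step 1, the choice of $\widehat\vx$ and the Cauchy--Schwarz inequality give
\[
\norm{\nabla f(\widehat\vx)}\le\|\vg^k\|+\delta_k\le\|\nabla f(\vx^k)\|+2\delta_k\le3\sqrt{6L\Delta/K}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sc}]
Let $\vx^*$ be the minimizer of $f$, and define $\Psi(\vx,\vv)=f(\vx)-f^*+\frac\mu2\norm{\vv-\vx^*}^2$. We omit iteration indices in the first two steps.

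\emph{Step 1: the exact update.}
Let $(\bar\vx,\bar\vv)$ be the result of \eqref{eq:agd} when $\vg$ is replaced by $\nabla f(\vy)$, and let $\vu=(1-\beta)\vv+\beta\vy$. By smoothness and $\beta^2/\mu=1/L$,
\[
\Psi(\bar\vx,\bar\vv)\le f(\vy)-f^*+\frac\mu2\norm{\vu-\vx^*}^2-\beta\langle\nabla f(\vy),\vu-\vx^*\rangle .
\]
Since $\beta(\vv-\vy)=\vy-\vx$, we have $\beta(\vu-\vx^*)=\beta(\vy-\vx^*)+(1-\beta)(\vy-\vx)$. Strong convexity then bounds the last term by
\[
\beta\Big(f^*-f(\vy)-\frac\mu2\norm{\vy-\vx^*}^2\Big)+(1-\beta)\big(f(\vx)-f(\vy)\big).
\]
Together with $\norm{\vu-\vx^*}^2\le(1-\beta)\norm{\vv-\vx^*}^2+\beta\norm{\vy-\vx^*}^2$, this yields the standard contraction $\Psi(\bar\vx,\bar\vv)\le(1-\beta)\Psi(\vx,\vv)$.

\emph{Step 2: the effect of an error.}
For any vector $\bm e$, smoothness gives
\[
\sqrt{f(\bar\vx+\bm e)-f^*}\le\sqrt{f(\bar\vx)-f^*}+\sqrt{L/2}\,\norm{\bm e}.
\]
A gradient error of norm at most $\delta$ moves $\bar\vx$ by at most $\delta/L$, and $\bar\vv$ by at most $\beta\delta/\mu$. The square root of each of the two terms of $\Psi$ thus grows by at most $\delta/\sqrt{2L}$. By the triangle inequality in $\R^2$, the actual update $(\vx^+,\vv^+)$ satisfies
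\begin{equation}\label{eq:pert}
\sqrt{\Psi(\vx^+,\vv^+)}\le(1-\beta/2)\sqrt{\Psi(\vx,\vv)}+\delta/\sqrt L .
\end{equation}

\emph{Step 3: induction.}
We show that $\Psi(\vx^k,\vv^k)\le\varrho_k^2$, and that Lemma~\ref{lem:track} applies to all calls before iteration $k$ with $\Gamma=42\sqrt\kappa$. For $k=0$, strong convexity gives $\Psi(\vx^0,\vv^0)\le2\Delta=\varrho_0^2$.

Suppose the claim holds up to $k$. Both $\vx^k$ and $\vv^k$ lie within $\sqrt{2/\mu}\,\varrho_k$ of $\vx^*$, so
\[
\|\nabla f(\vy^k)\|\le\|\nabla f(\vx^k)\|+L\beta\|\vv^k-\vx^k\|\le3\sqrt{2L}\,\varrho_k=12\sqrt{2\kappa}\,\delta_k .
\]
If $k=0$, the stored average $\vg$ is zero. Otherwise it is $\vg^{k-1}$, whose norm is at most $(12\sqrt{2\kappa}+1)\delta_{k-1}$, and $\delta_{k-1}\le\frac43\delta_k$. In both cases,
\[
\|\nabla f(\vy^k)-\vg\|\le\big(28\sqrt{2\kappa}+\tfrac43\big)\delta_k\le41\sqrt\kappa\,\delta_k\le(\Gamma-1)\delta_k .
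\]
Lemma~\ref{lem:track} therefore applies to iteration $k$. Since $\delta_k/\sqrt L=\beta\varrho_k/4$, inequality \eqref{eq:pert} gives $\sqrt{\Psi(\vx^{k+1},\vv^{k+1})}\le(1-\beta/4)\varrho_k=\varrho_{k+1}$. This completes the induction, and
\[
f(\vx^K)-f^*\le\varrho_K^2\le2\Delta e^{-\beta K/2}.\qedhere
\]
\end{proof}

\end{document}
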